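\documentclass[preprint,12pt]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Ug}{\mathcal{U}^\Gamma}
\newcommand{\hc}{\hat c}
\newcommand{\NP}{\mathcal{NP}}
\newcommand{\Sig}{\Sigma_2^p}
\newcommand{\XX}{\mathbf{X}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cost}{\mathit{cost}}

\begin{document}

\begin{frontmatter}

\title{The Exact Complexity of Min-Max-Min Robustness\\ with Discrete Budgeted Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In min-max-min robust optimization, $K$ feasible solutions are fixed in advance and the cheapest one is used after the costs become known. We study the case where an adversary may raise $\Gamma$ cost coefficients to their upper values. For $K$ part of the input, Goerigk, Kurtz and Poss proved strong $\NP$-hardness for the unconstrained, selection, knapsack, spanning tree, assignment and shortest path problems.

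We prove that all six problems are strongly $\Sig$-complete. Hence, even when there are no constraints at all, no compact integer programming formulation can be computed efficiently unless the polynomial hierarchy collapses. We also settle whether each problem is weakly or strongly $\NP$-complete for every fixed $K\ge2$. The unconstrained, selection and knapsack problems can be solved in pseudo-polynomial time for arbitrary $\Gamma$, which was known only for constant $\Gamma$. The assignment problem is strongly $\NP$-complete already for $K=2$. The spanning tree problem has a randomized pseudo-polynomial algorithm for $K=2$ and is strongly $\NP$-complete for each $K\ge3$.
\end{abstract}

\end{frontmatter}

\section{Introduction}

A combinatorial optimization problem on the items $[n]=\{1,\dots,n\}$ has the form
\begin{equation}\label{eq:min}
\min_{X\in\X} c(X), \tag{M$^1$}
\end{equation}
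where $\X$ is a family of subsets of $[n]$ and $c(X)=\sum_{i\in X}c_i$. Suppose that item $i$ has a nominal cost $\hc_i$ which may rise by a deviation $d_i\ge0$, and that this happens for no more than $\Gamma$ items. The possible cost vectors form the discrete budgeted uncertainty set
\[
\Ug=\Big\{(\hc_i+\delta_id_i)_{i\in[n]} : \delta\in\{0,1\}^n,\ \sum_{i\in[n]}\delta_i\le\Gamma\Big\}.
\]
Bertsimas and Sim~\cite{BS} showed that the robust problem
\begin{equation}\label{eq:minmax}
\min_{X\in\X}\max_{c\in\Ug}c(X) \tag{M$^2$}
\end{equation}
reduces to $n+1$ instances of~\eqref{eq:min}. In the model of Buchheim and Kurtz~\cite{BK17}, a form of $K$-adaptability~\cite{HKW}, one keeps $K$ solutions ready and picks among them after the scenario is observed. This gives
\begin{equation}\label{eq:mmm}
\min_{X_1,\dots,X_K\in\X}\ \max_{c\in\Ug}\ \min_{k\in[K]}c(X_k). \tag{M$^3$}
\end{equation}

The complexity of~\eqref{eq:mmm} was first studied by Goerigk, Kurtz and Poss~\cite{GKP}, whose paper is the closest to this one. For six classical choices of $\X$ they proved $\NP$-hardness when $K=2$, and strong $\NP$-hardness when $K$ is part of the input. They also showed that evaluating a given $K$-tuple is $\NP$-hard, and took this as evidence against a compact integer programming formulation. That argument does not exclude membership in $\NP$, because the tuples that are hard to evaluate might never be optimal. For fixed $K$, they gave a dynamic program for the knapsack problem that is pseudo-polynomial provided $\Gamma$ is constant as well. They did not decide between weak and strong hardness for spanning trees and assignments.

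Much of the other work on this model concerns explicit scenario lists~\cite{BK18} or the convex hull of $\Ug$~\cite{CG,CGKP,TG}. In both cases a $K$-tuple can be evaluated in polynomial time. Hardness beyond $\NP$ is known for two-stage and recoverable versions of many $\NP$-hard problems~\cite{GLW,GW}, and for recoverable shortest paths~\cite{JKZ}. Poss, Kurtz, Goerigk and Henke~\cite{PKGH} recently showed that $K$-adaptability is $\Sig$-complete when the uncertainty set and the recourse sets are given by general bounded integer programs. All these reductions can store a formula in a graph or in a constraint matrix. An unconstrained instance of~\eqref{eq:mmm} offers neither, as it consists only of $K$, $\Gamma$ and two numbers per item.

In Section~\ref{sec:complexity} we show that this unconstrained problem is nevertheless strongly $\Sig$-complete, and deduce the same for the other five problems. The reduction chooses the numbers so that every good $K$-tuple has to describe a prescribed graph, up to a few free choices. For fixed $K$, we then prove strong $\NP$-hardness for two or more assignments and for three or more spanning trees. Section~\ref{sec:alg} contains the matching algorithms. They rest on an extension of the Bertsimas--Sim reformulation to $K$ solutions, which we obtain from Doignon's integer Helly theorem~\cite{Doignon}. Section~\ref{sec:conclusion} lists the questions that remain.

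\section{Complexity results}\label{sec:complexity}

All data are integers, and $0\le\Gamma\le n$. For $\XX=(X_1,\dots,X_K)$ we write
\[
\cost(\XX)=\max_{c\in\Ug}\min_{k\in[K]}c(X_k).
\]
The decision version of~\eqref{eq:mmm} asks whether $\cost(\XX)\le V$ for some $\XX\in\X^K$. When $K$ is part of the input it is written in unary, since a solution lists $K$ sets. This convention matters only for membership in $\Sig$. Hardness is called \emph{strong} if it holds with all numbers polynomially bounded.

We treat the six problems of~\cite{GKP}. In the \emph{unconstrained} problem every set is feasible, and in the \emph{selection} problem every set of a given size $p$ is. In the \emph{knapsack} problem the feasible sets satisfy $w(X)\le C$ for weights $w\ge0$, and costs are negated profits. In the \emph{spanning tree}, \emph{assignment} and \emph{shortest path} problems, the feasible sets are the spanning trees of a connected graph, the perfect matchings of a bipartite graph, and the $s$--$t$ paths of a directed or undirected graph. Parallel edges are allowed.

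Table~\ref{tab} gives the classification. In~\cite{GKP}, every entry of the column ``$K$ input'' is strong $\NP$-hardness. For fixed $K$, the $\NP$-hardness of all entries and the strong hardness for shortest paths are due to~\cite{GKP}. The strong hardness for trees and assignments is new, as are the pseudo-polynomial algorithms for arbitrary $\Gamma$.

\begin{table}[htb]
\centering\footnotesize
\begin{tabular}{l|lll|l}
Problem & $K=2$ & $K\ge3$ fixed & $K$ input & Theorems\\ \hline
Unconstrained & weakly $\NP$-c. & weakly $\NP$-c. & strongly $\Sig$-c. & \ref{thm:main}, \ref{thm:dp}\\
Selection & weakly $\NP$-c. & weakly $\NP$-c. & strongly $\Sig$-c. & \ref{thm:others}, \ref{thm:dp}\\
Knapsack & weakly $\NP$-c. & weakly $\NP$-c. & strongly $\Sig$-c. & \ref{thm:others}, \ref{thm:dp}\\
Spanning tree & weakly $\NP$-c.$^*$ & strongly $\NP$-c. & strongly $\Sig$-c. & \ref{thm:others}, \ref{thm:tree3}, \ref{thm:tree2}\\
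Assignment & strongly $\NP$-c. & strongly $\NP$-c. & strongly $\Sig$-c. & \ref{thm:others}, \ref{thm:assign}\\
Shortest path & strongly $\NP$-c. & strongly $\NP$-c. & strongly $\Sig$-c. & \ref{thm:others}, \ref{thm:assign}
\end{tabular}
\caption{The decision version of~\eqref{eq:mmm} with $\Gamma$ part of the input. Here ``c.'' stands for complete, and ``weakly'' includes the existence of a pseudo-polynomial algorithm. The algorithm for the starred entry is randomized.}\label{tab}
\end{table}

\subsection{$\Sig$-complete cases}

Our main result is the following.

\begin{theorem}\label{thm:main}
If $K$ is part of the input, then Problem~\eqref{eq:mmm} for the unconstrained problem is strongly $\Sig$-complete, even if the deviations take only three different values.
\end{theorem}

We reduce from the following $\Sig$-complete problem~\cite{Stockmeyer,Wrathall}. Given a 3-CNF formula $\varphi(y,z)$ with $q$ clauses and variables $y_1,\dots,y_m,z_1,\dots,z_{m'}$, where $m\ge1$, is there an assignment $\alpha$ of $y$ for which $\varphi(\alpha,z)$ is unsatisfiable?

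The first step is a variant of the textbook reduction to independent sets~\cite{GJ}. Define a graph $(P,E)$ as follows.
\begin{itemize}
\item Each literal is a node, and complementary literals are adjacent.
\item Each clause is a triangle with one node per occurrence of a literal. An occurrence of $\ell$ is also adjacent to the literal node $\neg\ell$.
\item For each literal $\ell$ of a $y$-variable there is an isolated node $\ell^\circ$. We write $e_\ell=\{\ell,\ell^\circ\}$. This pair is not in $E$.
\end{itemize}
Put $N=|P|$ and $g=3m+m'+q\ge3$. For an assignment $\alpha$ of $y$, let
\[
E_\alpha=E\cup\{e_\ell:\ell\text{ is false under }\alpha\}.
\]

\begin{lemma}\label{lem:graph}
The graph $(P,E_\alpha)$ has an independent set of size $g$ if and only if $\varphi(\alpha,z)$ is satisfiable.
\end{lemma}
\begin{proof}
The literal pairs, the triangles and the nodes $\ell^\circ$ partition $P$ into $g$ cliques, so an independent set of size $g$ has one node in each. Its literal nodes define an assignment. This assignment extends $\alpha$ because all nodes $\ell^\circ$ are chosen, and it makes the chosen occurrence in each clause true. Conversely, from a satisfying extension of $\alpha$ take the true literals, one true occurrence per clause, and all nodes $\ell^\circ$.
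\end{proof}

Next we give the nodes weights such that a pair is determined by its total weight, except for one intended tie per $y$-variable. We use the standard construction of Sidon-type sets from power sums.

\begin{lemma}\label{lem:weights}
One can compute in polynomial time positive integers $\omega_v=O(N^{16})$, $v\in P$, such that distinct pairs $e,f\in\binom P2$ satisfy $\omega(e)=\omega(f)$ if and only if $\{e,f\}=\{e_{y_j},e_{\neg y_j}\}$ for some $j\in[m]$.
\end{lemma}
\begin{proof}
Let $Q=4N^4+1$ and $b_s=s+s^2Q+s^3Q^2+s^4Q^3$ for $s\in[N]$. The base-$Q$ digits of $b_{s_1}+\dots+b_{s_4}$ are the first four power sums of $s_1,\dots,s_4$. By Newton's identities, this sum determines the multiset $\{s_1,\dots,s_4\}$.

Take an auxiliary graph on $[N]$ that consists of $m$ disjoint 4-cycles and a loop at each remaining point. It has $N$ edges. Identify them with the elements of $P$ so that the edges of the $j$-th cycle are, in cyclic order, $y_j,\ \neg y_j,\ y_j^\circ,\ (\neg y_j)^\circ$. If $v\in P$ has ends $s$ and $s'$, set $\omega_v=b_s+b_{s'}$.

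Then $\omega(e)=\omega(f)$ holds exactly when the two-edge subgraphs $e$ and $f$ have the same degree vector. Equivalently, the difference of their characteristic vectors lies in the kernel of the incidence matrix, where a loop has entry $2$. This kernel is spanned by the alternating $\pm1$ vectors of the $m$ disjoint cycles. So for $e\ne f$, the condition says that $e$ and $f$ are the two perfect matchings of one cycle. These are $e_{y_j}$ and $e_{\neg y_j}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The problem is in $\Sig$, since it asks whether there is a tuple $\XX$ such that $\min_kc(X_k)\le V$ for all $c\in\Ug$.

\emph{The instance.} It is convenient to specify the upper costs $u_i=\hc_i+d_i$ in place of $\hc_i$. Let $M=g\cdot\max\{\omega(e):e\in\binom P2\}$, so $M\ge g$. For $f\in\binom P2$, put $\beta_f=0$ if $f\in E\cup\{e_{y_1},\dots,e_{y_m}\}$, and $\beta_f=1$ otherwise. There are four kinds of items.
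\begin{center}
\begin{tabular}{l|l|l}
Items & $u_i$ & $d_i$\\ \hline
the \emph{nodes} $v\in P$ & $4M+g\omega_v$ & $12M$\\
a \emph{token} $t_f$ for each $f\in\binom P2$ & $3M-g\omega(f)+\beta_f$ & $36M$\\
a set $H$ of two items & $0$ & $12M$\\
a set $L$ of $g-2$ items & $0$ & $1$
\end{tabular}
\end{center}
We set
\[
K=\binom N2,\qquad \Gamma=n-g,\qquad V=-13M.
\]
All numbers are polynomially bounded. Note that $u\ge0$, that nodes have $u_i\ge4M$, and that tokens have $u_i\ge2M$.

As $d\ge0$, the adversary may be assumed to use the whole budget. A scenario is then described by the set $R$ of the $g$ items that keep their nominal cost, and $X$ costs $u(X)-d(X\cap R)$. Say that $X$ \emph{answers} $R$ if
\begin{equation}\label{eq:answer}
d(X\cap R)\ge u(X)+13M.
\end{equation}
Thus $\cost(\XX)\le V$ if and only if every set of $g$ items is answered by a member of $\XX$.

For an assignment $\alpha$, let $\pi_\alpha$ be the permutation of $\binom P2$ that exchanges $e_{y_j}$ and $e_{\neg y_j}$ whenever $y_j$ is true, and fixes all other pairs. By Lemma~\ref{lem:weights}, these are exactly the permutations that preserve $\omega$. Moreover, $\beta_{\pi_\alpha(e)}=0$ if and only if $e\in E_\alpha$. Therefore
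\begin{equation}\label{eq:upper}
u\big(e\cup\{t_{\pi_\alpha(e)}\}\big)=
\begin{cases}11M&\text{if }e\in E_\alpha,\\ 11M+1&\text{otherwise.}\end{cases}
\end{equation}

\emph{From an assignment to a tuple.} Suppose that $\varphi(\alpha,z)$ is unsatisfiable. Take the $K$ sets
\[
X_e=e\cup\{t_{\pi_\alpha(e)}\}\cup H\cup L,\qquad e\in\tbinom P2 .
\]
By~\eqref{eq:upper}, $X_e$ answers $R$ if $d(X_e\cap R)\ge24M+1$, and $24M$ suffices when $e\in E_\alpha$. Let $R$ be any set of $g$ items.
\begin{itemize}
\item If $R$ contains a token, then the set containing this token answers $R$.
\item If $R\subseteq P$, then $R$ contains some $e\in E_\alpha$ by Lemma~\ref{lem:graph}, and $X_e$ answers $R$.
\item Otherwise $R\subseteq P\cup H\cup L$, and $R$ meets $H\cup L$. Choose $i\in R\cap L$ if possible, and $i\in R\cap H$ if not. Then $R\setminus\{i\}$ contains two items of $P\cup H$. This follows from $|L|=g-2$ in the first case and from $g\ge3$ in the second. Some $X_e$ contains these two items as well as $i$, so $d(X_e\cap R)\ge24M+1$.
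\end{itemize}
Hence this tuple has cost at most $V$.

\emph{From a tuple to an assignment.} Let $\XX$ be an arbitrary $K$-tuple with $\cost(\XX)\le V$. We determine its structure in three steps.

First, for each $e\in\binom P2$ let $X_e$ be a member of $\XX$ that answers $R=e\cup L$. Since $12M+g-2<13M$, inequality~\eqref{eq:answer} forces $e\subseteq X_e$. It also gives
\begin{equation}\label{eq:cap}
u(X_e)\le 11M+g-2<12M.
\end{equation}
So $X_e$ contains no third node and at most one token. In particular the sets $X_e$ are distinct, and by the choice of $K$ they are all the members of $\XX$.

Second, let $t$ be a token and $i\in H$. A set that answers $R=\{t,i\}\cup L$ must contain $t$, again because $12M+g-2<13M$. Thus each of the $K$ tokens lies in one of $K$ sets, none of which holds two tokens. It follows that there is a permutation $\pi$ of $\binom P2$ such that the token in $X_e$ is $t_{\pi(e)}$.

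Third, we now have
\[
u(X_e)=11M+g\big(\omega(e)-\omega(\pi(e))\big)+\beta_{\pi(e)}.
\]
By~\eqref{eq:cap} and integrality, $\omega(e)\le\omega(\pi(e))$ for every $e$. Both sides have the same sum over $e$, so equality holds throughout. Hence $\pi=\pi_\alpha$ for some $\alpha$, and $u(X_e)$ is given by~\eqref{eq:upper}.

Finally, let $R$ be any set of $g$ nodes, and let $X_e$ answer it. By~\eqref{eq:answer},
\[
24M\ge 12M\,|e\cap R|\ge u(X_e)+13M\ge24M.
\]
So $e\subseteq R$ and $u(X_e)=11M$, which means $e\in E_\alpha$. Thus $(P,E_\alpha)$ has no independent set of size $g$, and $\varphi(\alpha,z)$ is unsatisfiable by Lemma~\ref{lem:graph}.
\end{proof}

\begin{theorem}\label{thm:others}
If $K$ is part of the input, then Problem~\eqref{eq:mmm} is strongly $\Sig$-complete for the selection, spanning tree, assignment and shortest path problems with nonnegative costs, and for the knapsack problem with unit weights and positive profits.
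\end{theorem}

Membership holds as before. Hardness follows from Theorem~\ref{thm:main}, because each of these problems contains the unconstrained one up to an additive constant; see Lemma~\ref{lem:embed} in~\ref{app}. We can now prove the statement on formulations that was anticipated in~\cite{GKP}.

\begin{corollary}
Unless $\NP=\Sig$, none of the six problems admits a polynomial or pseudo-polynomial algorithm that turns each instance of~\eqref{eq:mmm} into a mixed-integer linear program with the same optimal value.
\end{corollary}
\begin{proof}
The decision version of mixed-integer linear programming is in $\NP$. Such an algorithm would therefore put the $\Sig$-hard instances with polynomially bounded numbers into $\NP$.
\end{proof}

Both $K$ and $\Gamma$ have to grow for these results. If one of them is fixed, then $\cost(\XX)$ can be computed in polynomial time, so the problem is in $\NP$. For fixed $\Gamma$ one enumerates $\Ug$, and for fixed $K$ one uses~\eqref{eq:types} below.

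\subsection{Strongly $\NP$-complete cases for fixed $K$}

The next reduction uses the nominal costs to give three trees different roles. One of them then faces a local either-or choice for each variable, in the spirit of spanning trees with conflict constraints~\cite{DPSW}.

\begin{theorem}\label{thm:tree3}
For every fixed $K\ge3$, Problem~\eqref{eq:mmm} for the spanning tree problem is strongly $\NP$-complete, even if $\Gamma=K-1$.
\end{theorem}
\begin{proof}
Satisfiability remains $\NP$-complete if every variable occurs twice unnegated and once negated~\cite{Tovey}. (Give each occurrence its own variable, tie the copies together by a cycle of implications, and negate variables where necessary.) Consider such a formula.

The graph has nodes $o,s,z$ and, for each variable $x$, three \emph{occurrence nodes} $x^1,x^2,x^3$, where $x^3$ stands for the negated occurrence. Let $\nu$ be the number of nodes, $V=\nu(\nu+1)$ and $\Gamma=K-1$. The edges are as follows.
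\begin{center}\small
\begin{tabular}{l|p{7.2cm}|l|l}
Kind & Edges & $\hc_e$ & $d_e$\\ \hline
selector & parallel edges $\sigma_1,\dots,\sigma_K$ joining $o$ and $s$ & see below & $V+1$\\
hard & two copies each of $ox^1$ and $x^1x^2$, for all $x$ & $0$ & $V+1$\\
soft & $x^2x^3$ and $x^3o$ for all $x$, and an edge $\mu=oz$ & $0$ & $\nu$\\
link & a path through the occurrence nodes of each clause, and an edge $\mu'=oz$ & $1$ & $V+1$\\
backup & $ov$ for all nodes $v\ne o,s$ & $\nu+1$ & $0$
\end{tabular}
\end{center}
The selectors $\sigma_1,\sigma_2,\sigma_3$ have nominal costs $V$, $V-\nu$ and $V-\nu+1$. Any further selector has nominal cost $0$. The six hard and soft edges on $\{o,x^1,x^2,x^3\}$ form the \emph{gadget} of $x$, a 4-cycle with two doubled sides. A scenario \emph{kills} a tree if the tree costs more than $V$ in it.

Suppose first that we have a satisfying assignment. Put $\sigma_1,\mu$ into $X_1$, put $\sigma_2,\mu$ into $X_2$, and put $\sigma_3$ and all links into a set $Y$. Distribute the gadget of each variable $x$ as follows, using no hard edge twice.
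\begin{itemize}
\item If $x$ is true, $Y$ gets a copy of $ox^1$ and a copy of $x^1x^2$. Both $X_1$ and $X_2$ get the two soft edges, and each gets one of the remaining hard edges.
\item If $x$ is false, $Y$ gets $x^3o$. Each of $X_1$ and $X_2$ gets $x^2x^3$, a copy of $ox^1$ and a copy of $x^1x^2$.
\end{itemize}
Then $X_1$ and $X_2$ are spanning trees, of nominal costs $V$ and $V-\nu$. The set $Y$ joins every true occurrence to $o$, and hence connects all nodes. Let $X_3\subseteq Y$ be a spanning tree. For $k\ge4$, let $X_k$ consist of $\sigma_k$ and all backup edges.

All these trees have nominal cost at most $V$. For $k\ge3$, the edges of $X_k$ with positive deviation lie in no other tree. So killing $X_3,\dots,X_K$ takes $K-2$ deviations that affect neither $X_1$ nor $X_2$. The one remaining deviation cannot kill both $X_1$ and $X_2$, because their common edges are soft and raising a soft edge leaves $X_2$ at cost $V$. Hence $\cost(\XX)\le V$.

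Conversely, suppose that $\cost(\XX)\le V$. Every tree contains exactly one selector and is killed when it is raised. As $\Gamma=K-1$, this implies for all $j\in[K]$ that
\begin{equation}\label{eq:star}
\text{no $j$ of the trees can be killed by $j-1$ deviations.}
\end{equation}
So every tree has nominal cost at most $V$, and no edge with deviation $V+1$ lies in two trees. Renumber the trees so that $\sigma_k\in X_k$. Then $X_1\setminus\{\sigma_1\}$ has only hard and soft edges, so $\mu\in X_1$. Also, $X_2$ and $X_3$ contain no backup edge.

Raising one soft edge kills each of $X_1,X_3$ that contains it. By~\eqref{eq:star}, these two trees share no soft edge. Considering the node $z$, we get $\mu'\in X_3$, and therefore $\mu\in X_2$. Raising $\mu$ kills $X_1$, so it must not kill $X_2$. Thus $\hc(X_2)=V-\nu$, and $X_2\setminus\{\sigma_2\}$ has only hard and soft edges as well. If $X_2$ and $X_3$ shared a soft edge $e$, then $e\ne\mu$, and raising $e$ and $\mu$ would kill $X_1$, $X_2$ and $X_3$, contrary to~\eqref{eq:star}.

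We have shown that $X_3$ shares no gadget edge with $X_1$ or $X_2$. Since the gadgets meet only in $o$, each of $X_1$ and $X_2$ contains a spanning tree of every gadget. Suppose that $X_3$ contains a soft edge of some gadget. Then $X_1$ and $X_2$ both use the other three sides of its cycle. They share no hard edge, so together they use all five other edges. Hence $X_3$ contains no further edge of that gadget.

Root $X_3$ at $o$, and call an occurrence node \emph{served} if the edge to its parent is a gadget edge. In each clause, a node of least depth is served, because its parent edge cannot be a link. If $x^3$ is served, then its parent edge is soft and is the only edge of $X_3$ in the gadget of $x$, so $x^1$ and $x^2$ are not served. Set $x$ to false exactly when $x^3$ is served. All served occurrences become true, and the formula is satisfied.
\end{proof}

\begin{theorem}\label{thm:assign}
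For every fixed $K\ge2$, Problem~\eqref{eq:mmm} is strongly $\NP$-complete for the assignment and shortest path problems, even if $\Gamma=K-1$.
\end{theorem}

The proof, given in~\ref{app}, combines the shortest path argument of~\cite{GKP} with the usual encoding of paths as matchings.

\section{Exact algorithms for fixed $K$}\label{sec:alg}

From now on $K$ is fixed and $\Gamma$ is part of the input. The proof of \cite[Theorem~1]{GKP} reduces the partition of integers into $K$ sets of equal sum to the unconstrained problem. Together with Lemma~\ref{lem:embed}, this shows that all six problems are $\NP$-hard for every $K\ge2$. To complete Table~\ref{tab}, it remains to give the pseudo-polynomial algorithms.

The labels in the dynamic program of~\cite{GKP} store lists of $\Gamma$ deviations, so their number is exponential in $\Gamma$. We show that a constant number of sums is enough.

\subsection{A reformulation of the objective function}

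The \emph{type} of item $i$ in a tuple $\XX$ is the set $\{k:i\in X_k\}$. Let $\cT$ be the family of nonempty subsets of $[K]$, let $\tau=|\cT|=2^K-1$, and let $I_T$ be the set of items of type $T$. Within one type, the adversary does best by raising the largest deviations. So it only has to choose a split of the budget from
\[
\Delta=\Big\{\gamma\in\mathbb Z_{\ge0}^{\cT}:\sum_{T\in\cT}\gamma_T\le\Gamma\Big\},\qquad |\Delta|\le(n+1)^\tau .
\]
If $D_T(j)$ denotes the sum of the $\min\{j,|I_T|\}$ largest deviations in $I_T$, then
\begin{equation}\label{eq:types}
\cost(\XX)=\max_{\gamma\in\Delta}\ \min_{k\in[K]}\ \sum_{T\ni k}\big(\hc(I_T)+D_T(\gamma_T)\big).
\end{equation}
Let $\Theta=\{0,d_1,\dots,d_n\}$ and $(a)_+=\max\{a,0\}$. As in~\cite{BS}, every integer $j\ge0$ satisfies
\begin{equation}\label{eq:bs}
D_T(j)=\min_{\theta\in\Theta}\Big(j\theta+\sum_{i\in I_T}(d_i-\theta)_+\Big).
\end{equation}
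Indeed, each $\theta\ge0$ gives an upper bound on $D_T(j)$. Equality holds for $\theta=\max\Theta$ if $j=0$, for $\theta=0$ if $j>|I_T|$, and for the $j$-th largest deviation in $I_T$ otherwise.

Let $\cR=[K]\times\Theta^{\cT}$. For $r=(k,\theta)\in\cR$, define
\[
\psi_r(i,T)=\begin{cases}\hc_i+(d_i-\theta_T)_+&\text{if }k\in T,\\0&\text{otherwise,}\end{cases}
\]
and
\[
\ell_r(\XX)=\sum_{T\in\cT}\sum_{i\in I_T}\psi_r(i,T),\qquad
\lambda_r(\gamma)=\sum_{T\ni k}\theta_T\gamma_T .
\]
Substituting~\eqref{eq:bs} into~\eqref{eq:types} yields
\begin{equation}\label{eq:allrows}
\cost(\XX)=\max_{\gamma\in\Delta}\ \min_{r\in\cR}\big(\ell_r(\XX)+\lambda_r(\gamma)\big).
\end{equation}
For the convex budgeted set one would now dualize the maximum~\cite{CGKP,TG}, but here $\gamma$ is integral. We use Doignon's theorem~\cite{Doignon} instead: if a finite family of convex sets in $\mathbb R^\tau$ has no common integer point, then some subfamily of at most $2^\tau$ sets has none.

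Put $h=2^\tau$. For $\rr=(r_1,\dots,r_h)\in\cR^h$, let $\ell_\rr$ and $\psi_\rr$ be the vectors with components $\ell_{r_j}$ and $\psi_{r_j}$, and define
\[
\Phi_\rr(\xi)=\max_{\gamma\in\Delta}\ \min_{j\in[h]}\big(\xi_j+\lambda_{r_j}(\gamma)\big),\qquad \xi\in\mathbb Z^h .
\]
This function does not depend on $\XX$, and it can be evaluated with $O(n^\tau)$ operations.

\begin{theorem}\label{thm:reform}
Every tuple $\XX$ satisfies $\cost(\XX)=\min_{\rr\in\cR^h}\Phi_\rr(\ell_\rr(\XX))$.
\end{theorem}
\begin{proof}
Dropping terms from the minimum in~\eqref{eq:allrows} cannot decrease it. Hence $\cost(\XX)\le\Phi_\rr(\ell_\rr(\XX))$ for every $\rr$. For the reverse inequality, consider the convex sets
\[
C_r=\Big\{\gamma\in\mathbb R^{\cT}_{\ge0}:\sum_{T}\gamma_T\le\Gamma,\ \ \ell_r(\XX)+\lambda_r(\gamma)\ge\cost(\XX)+1\Big\},\quad r\in\cR .
\]
By~\eqref{eq:allrows} they have no common integer point. Doignon's theorem gives $r_1,\dots,r_h$, possibly with repetitions, such that every $\gamma\in\Delta$ lies outside some $C_{r_j}$. For this $j$, integrality gives $\ell_{r_j}(\XX)+\lambda_{r_j}(\gamma)\le\cost(\XX)$. Thus $\Phi_\rr(\ell_\rr(\XX))\le\cost(\XX)$.
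\end{proof}

There are only $O(n^{\tau h})$ choices of $\rr$. To solve~\eqref{eq:mmm}, it therefore suffices to find for each $\rr$ the vectors $\ell_\rr(\XX)$ attained by feasible tuples. With $U=\max_i\max\{|\hc_i|,d_i,1\}$, these vectors lie in the box $Z=\{-2nU,\dots,2nU\}^h$.

\subsection{Dynamic programming for the knapsack problem}

\begin{theorem}\label{thm:dp}
For every fixed $K$ and arbitrary $\Gamma$, Problem~\eqref{eq:mmm} can be solved in pseudo-polynomial time for the knapsack, selection and unconstrained problems.
\end{theorem}
\begin{proof}
Consider the knapsack problem and fix $\rr\in\cR^h$. A label is a pair $(\xi,W)\in Z\times\{0,\dots,C\}^K$. Let $\mathbf 1_T\in\{0,1\}^K$ be the characteristic vector of $T$. Starting from $\mathcal S_0=\{(0,0)\}$, let $\mathcal S_i$ consist of all labels
\[
\big(\xi+\psi_\rr(i,T),\ W+w_i\mathbf 1_T\big),\qquad (\xi,W)\in\mathcal S_{i-1},\ T\subseteq[K],
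\]
in which no load exceeds $C$. By induction, $\mathcal S_i$ is the set of all pairs $(\ell_\rr(\XX),(w(X_k))_{k\in[K]})$ for feasible tuples $\XX$ on the first $i$ items.

By Theorem~\ref{thm:reform}, the optimal value is the minimum of $\Phi_\rr(\xi)$ over all $\rr$ and all $(\xi,W)\in\mathcal S_n$. Backtracking gives an optimal tuple. The number of operations is
\[
O\big(n^{\tau(h+1)}(nU)^h(C+1)^K\big).
\]
For the unconstrained problem take $w=0$ and $C=0$. For the selection problem take unit weights and $C=p$, and keep only the final labels in which all loads equal $p$.
\end{proof}

The knapsack version has no FPTAS unless $\mathcal P=\NP$~\cite{GKP}. For selection, the usual cost scaling does give one.

\begin{corollary}
For every fixed $K$ and arbitrary $\Gamma$, Problem~\eqref{eq:mmm} for the selection problem with $\hc\ge0$ has an FPTAS.
\end{corollary}
\begin{proof}
Let $0<\varepsilon\le1$, let $V^*$ be the optimal value, and let $\Lambda$ be the least power of two with $\Lambda\ge\max\{V^*,1\}$. We can try all $O(\log(2nU))$ candidates for $\Lambda$ and compare the results by~\eqref{eq:types}. Put $\eta=\varepsilon\Lambda/(4n)$. Replace each nominal cost and each deviation $a$ by $\lfloor\min\{a,3\Lambda\}/\eta\rfloor\le12n/\varepsilon$, and solve this instance by Theorem~\ref{thm:dp}.

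The rounded optimum is at most $V^*/\eta$. So in every scenario, one of the returned solutions costs at most $V^*+2n\eta=V^*+\varepsilon\Lambda/2$ under the data truncated at $3\Lambda$. This is less than $3\Lambda$. Hence no truncated number contributes, and the bound holds for the true cost. If $V^*\ge1$, the bound is at most $(1+\varepsilon)V^*$. If $V^*=0$, it is below $1$, so the cost is $0$.
\end{proof}

\subsection{Two spanning trees}

Suppose we are given pairs of rational vectors, each pair with a nonnegative integer weight. A \emph{parity base} is a set of pairs whose vectors, counted with multiplicity, form a basis of the space spanned by all the given vectors. Camerini, Galbiati and Maffioli~\cite{CGM} showed that one can decide whether a parity base of a prescribed total weight exists in randomized time polynomial in the input length and the largest weight. The algorithm never accepts a no-instance.

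\begin{theorem}\label{thm:tree2}
For $K=2$ and arbitrary $\Gamma$, the decision version of~\eqref{eq:mmm} for the spanning tree problem has a randomized pseudo-polynomial algorithm with one-sided error. In particular, it is not strongly $\NP$-hard unless $\mathcal{RP}=\NP$.
\end{theorem}
\begin{proof}
Let the graph have $\nu$ nodes and edge set $[n]$. Let $a_i\in\mathbb Q^{\nu-1}$ be the column of edge $i$ in an oriented incidence matrix with one row deleted. A set of these columns is a basis exactly when the edges form a spanning tree.

Fix an even number $\rho\in\{0,\dots,n\}$, the intended size of the symmetric difference of $X_1$ and $X_2$. Put $b_i=(1,i,\dots,i^{\rho-1})\in\mathbb Q^\rho$. Any $\rho$ of these vectors form a basis. In $\mathbb Q^{2(\nu-1)+\rho}$ define
\[
v_i^1=(a_i,0,0),\qquad v_i^2=(0,a_i,0),\qquad v_i^0=(0,0,b_i).
\]
These vectors span the whole space. For each edge $i$ we form the three pairs $(v_i^1,v_i^0)$, $(v_i^2,v_i^0)$ and $(v_i^1,v_i^2)$, which stand for the types $\{1\}$, $\{2\}$ and $\{1,2\}$.

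Any two pairs of the same edge share a vector, so a parity base uses at most one of them. A choice of at most one pair per edge assigns a type to every edge, and thus defines sets $X_1$ and $X_2$. Looking at the three blocks of coordinates separately, we see that the choice is a parity base if and only if $X_1$ and $X_2$ are spanning trees and exactly $\rho$ edges lie in just one of them.

Now fix $\rr\in\cR^h$, where $h=8$, and give the pair of edge $i$ and type $T$ the vector weight $\psi_\rr(i,T)$. The weight of a parity base is then $\ell_\rr(X_1,X_2)\in Z$. The linear map $\xi\mapsto\sum_j\xi_j(4nU+1)^{j-1}$ is injective on $Z$, so it turns the vector weights into equivalent integer weights of pseudo-polynomial size. All parity bases have the same number of pairs, so we can make these weights nonnegative by adding a constant.

For every $\rr$, every $\rho$ and every $\xi\in Z$ with $\Phi_\rr(\xi)\le V$, we use~\cite{CGM} to test for a parity base of weight $\xi$. By Theorem~\ref{thm:reform}, one of these bases exists if and only if some pair of spanning trees has cost at most $V$.
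\end{proof}

\section{Conclusion}\label{sec:conclusion}

With $K$ part of the input, min-max-min robustness under discrete budgeted uncertainty is strongly $\Sig$-complete for all six problems of~\cite{GKP}. This hardness comes from the objective alone, as it is present without any constraint. For fixed $K$ the problems lie in $\NP$, and the feasible set decides between weak and strong hardness. For spanning trees, the change occurs between two and three solutions.

Some questions remain. The algorithm for two spanning trees is randomized, and we do not know a deterministic one. The exponent in Theorem~\ref{thm:dp} is doubly exponential in $K$, and we have not tried to optimize it. Finally, if $K$ is written in binary, our hardness results still hold, but we have no matching upper bound.

\appendix

\section{Additional proofs}\label{app}

\begin{lemma}\label{lem:embed}
Problem~\eqref{eq:mmm} for the unconstrained problem reduces in polynomial time to each problem listed in Theorem~\ref{thm:others}. The reductions leave $K$ and $\Gamma$ unchanged and preserve polynomial bounds on the numbers.
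\end{lemma}
\begin{proof}
Let $B=\max_i|\hc_i|$. Give item $i\in[n]$ the nominal cost $B+\hc_i\ge0$ and the deviation $d_i$. Add a twin $i'$ with nominal cost $B$ and deviation $0$.
\begin{itemize}
\item For selection, choose $p=n$ of these $2n$ items.
\item For spanning trees and shortest paths, let $i$ and $i'$ be parallel edges from $v_{i-1}$ to $v_i$, with $s=v_0$ and $t=v_n$.
\item For assignments, take $n$ disjoint 4-cycles. The $i$-th cycle has $i$ and $i'$ as adjacent edges, and its other two edges have cost and deviation $0$.
\end{itemize}
In each case, only the original items can deviate, and $X\mapsto X\cap[n]$ maps the feasible sets onto all subsets of $[n]$. In every scenario, the new cost of $X$ is the old cost of $X\cap[n]$ plus $nB$. So the optimal value increases by exactly $nB$.

For the knapsack problem, start from the selection instance. Use unit weights, capacity $p$ and profits $B'-c_i$, where $B'$ is one more than the largest upper cost. All profits are positive in all scenarios, so each solution may be assumed to have exactly $p$ items. The optimal worst-case profit is then $pB'$ minus the optimal value of the selection instance.
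\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:assign}]
Given a directed or undirected graph with nonnegative lengths, it is strongly $\NP$-complete to decide whether there are two edge-disjoint $s$--$t$ paths, each of length at most $V$~\cite{LMS}. Add $K-2$ edges from $s$ to $t$ of length $0$. The new graph has $K$ such paths if and only if the old one has two.

Following~\cite{GKP}, use the lengths as nominal costs and make all deviations large, namely $V+1$. Let $\Gamma=K-1$. If $K$ paths are edge-disjoint and have length at most $V$, then one of them is untouched in every scenario, so the tuple costs at most $V$. If two of the paths share an edge, or one is longer than $V$, then $K-1$ deviations push all of them above $V$. This proves the claim for shortest paths.

Now take the directed instance, and delete the arcs entering $s$ or leaving $t$. Build a bipartite graph with nodes $v^+$ for $v\ne t$ and $v^-$ for $v\ne s$. Each arc $(v,v')$ becomes an edge $v^+v'^-$ with the same cost and deviation. For $v\ne s,t$, add an edge $v^+v^-$ with cost and deviation $0$.

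Every $s$--$t$ path extends, by the added edges of the nodes it avoids, to a perfect matching that has the same cost in every scenario. Conversely, the arcs in a perfect matching form an $s$--$t$ path together with some cycles. Costs are nonnegative, so this path costs no more than the matching in any scenario. The two instances of~\eqref{eq:mmm} therefore have the same optimal value.
\end{proof}

\end{document}
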